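\documentclass[leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,hscale=0.75]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{problem}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vph}{\varphi}
\newcommand{\vep}{\varepsilon}
\newcommand{\gm}{\gamma}
\newcommand{\Gm}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Exact recovery by curvature penalization]{Curvature-penalized
average-distance minimizers under noise of fixed size: exact recovery and
optimal rates}
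\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider data filling a tube of fixed, unknown radius around an unknown
simple closed $C^4$ curve in $\R^d$. Any radius below one third of the reach
is allowed. We fit a closed curve by minimizing the $L^p$ distance to the data
plus penalties on length and on squared curvature. For length weights in an
explicit interval and all small curvature weights, the generating curve itself
is the unique minimizer when $p=\infty$, however the data are distributed in
the tube. Suppose next that $n$ points are sampled from a density comparable
to the $\beta$-th power of the distance to the boundary of the tube. With the
same fixed weights and a suitable $p=p(n)$, the minimizer is, with high
probability, unique and within Hausdorff distance
$O((\log n/n)^{4/(5+4\beta)})$ of the generating curve. This rate is minimax
optimal. With a length penalty or constraint alone, and any $p\ge2$, the
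worst-case error is at least $n^{-2/(3+2\beta)}/\log n$.
\end{abstract}

\maketitle

\section{Introduction}

The average-distance problem of Buttazzo, Oudet and Stepanov \cite{BOS} asks
for a short connected set lying close to a given measure. Its version for
curves \cite{KKLZ,LS16} is a standard regularization of the principal curves
of Hastie and Stuetzle \cite{HS}. Since minimizers can have corners, Lu and
Slep\v{c}ev \cite{LS} added a bending term. We write $\Gm_\vph$ for the image
of a curve $\vph$, $L(\vph)$ for its length, and $K(\vph)$ for the integral of
its squared curvature with respect to arc length.

\begin{problem}\label{pb old}
Given a compactly supported probability measure $\mu$ on $\R^d$, $d\ge2$, an
exponent $p\in[1,\infty)$ and weights $\la,\vep>0$, minimize
\[
\int_{\R^d} d(x,\Gm_\vph)^p\,d\mu(x)+\la L(\vph)+\vep K(\vph).
\]
\end{problem}

It is shown in \cite{LS} that minimizers exist and are $C^{1,1}$. The purpose
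of the model is to find and parameterize a curve hidden in noisy, unordered
data, so one wants to know whether the minimizer \emph{is} that curve. There
are two well-known reasons to expect that it is not.
\begin{enumerate}
\item[($*$)] Noise displaces the best fit, and the penalties displace it again
\cite{HS,KS}. More data do not help, because empirical minimizers approach
population minimizers (see for instance \cite{MP}), and these are already
displaced.
\item[($**$)] The weights cannot be sent to zero. At a fixed noise level the
minimizer would then fill the support of $\mu$.
\end{enumerate}
Accordingly, the recovery theorems of Delattre and Fischer \cite{DF} and of
Warren, Afanassiev, Kobayashi, Kim and Schiebinger \cite{WAKKS} concern noise
that vanishes in the limit.

We show that for bounded noise both obstacles disappear if the weights are
kept fixed and the \emph{exponent} is sent to infinity. For this the first
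term must be normalized. Set
\[
F_{\mu,p}(\vph):=\|d(\cdot,\Gm_\vph)\|_{L^p(\mu)},\qquad
P(\vph):=\la L(\vph)+\vep K(\vph).
\]

\begin{problem}\label{pb}
Given $\mu,\la,\vep$ as above and $p\in[1,\infty]$, minimize
$\J_{\mu,p}:=F_{\mu,p}+P$ among all closed immersed curves of class $H^2$.
\end{problem}

For finite $p$, every solution of Problem \ref{pb} solves Problem
\ref{pb old} among closed curves, with both weights multiplied by a common
factor (Lemma \ref{exist}). Thus Problem \ref{pb} is a rule for choosing the
weights in Problem \ref{pb old}. We identify curves that differ by a
reparameterization, including reversal.

We now describe the data. Fix $\la,\tau>0$, $A\ge1$ and $\beta\ge0$. Let
$\gm:\T=\R/L\mathbb Z\to\R^d$ be a simple closed $C^4$ curve, parameterized by
arc length, with image $\Gm$. Let $N_r(S)$ be the closed $r$-neighborhood of a
set $S$, and $T_r:=N_r(\Gm)$. The reach of $\Gm$ is the largest $r$ such that
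all points at distance less than $r$ from $\Gm$ have a unique nearest point on
it. We denote by $\rad S$ the radius of the smallest closed ball containing
$S$. Our hypotheses on $\gm$, the noise radius $R$ and the probability measure
$\mu$ are:
\begin{enumerate}
\item[(H1)] $\reach\Gm\ge\tau$, $\ \rad\Gm\ge3\tau$, and
$|\gm'''|,|\gm''''|\le A$;
\item[(H2)] $R\ge1/A$ and $R+1/A\le(d-1)\la L\le\tau-1/A$;
\item[(H3)] $\mu$ has a density which vanishes outside $T_R$, and on $T_R$
lies between $A^{-1}(R-d(x,\Gm))^\beta$ and $A(R-d(x,\Gm))^\beta$.
\end{enumerate}
Let $\M$ be the class of triples $(\gm,R,\mu)$ satisfying all three. The
constant $A$ only serves to make estimates uniform. The content of (H2) is
\begin{equation}\label{window}
R<(d-1)\la L<\tau .
\end{equation}
Since $\rad\Gm\ge\reach\Gm$, every curve satisfies (H1) with
$\tau=\frac13\reach\Gm$ and $A$ large.

Hypothesis (H3) requires neither uniform sampling along the curve nor centered
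noise. It holds with $\beta=0$ for the uniform measure on $T_R$. It also holds
for the law of $\gm(S)+Z$, where $S$ has a density bounded above and below,
and $Z$ is uniform in the normal disc of radius $R$ ($\beta=0$) or in the ball
of radius $R$ ($\beta=\frac12$).

A \emph{normal graph} is a curve $\gm+v$ with $v\in H^2(\T;\R^d)$ and
$v\cdot\gm'=0$. We denote by $\mu_n$ the empirical measure of independent
samples $X_1,\dots,X_n$ from $\mu$. Our first result says that there is no
bias.

\begin{thm}\label{exact}
There is $\vep_0=\vep_0(d,\tau,\la,A)>0$ with the following property. Assume
(H1), (H2) and $0<\vep\le\vep_0$, and let $\mu$ be any probability measure
with $\supp\mu=T_R$. Then:
\begin{enumerate}
\item[(i)] $\gm$ is the unique minimizer of $\J_{\mu,\infty}$;
\item[(ii)] if $p_n\to\infty$, then almost surely the minimizers of
$\J_{\mu_n,p_n}$ are, for large $n$, normal graphs $\gm+v_n$ with
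$\|v_n\|_{H^2}\to0$.
\end{enumerate}
\end{thm}

The main result gives the speed of convergence. Throughout,
\[
\de=\de_n:=\Big(\frac{\log n}{n}\Big)^{\frac{4}{5+4\beta}} .
\]

\begin{thm}\label{rate}
Let $0<\vep\le\vep_0$. There are $C$ and $n_0$, depending only on
$d,\tau,\la,A,\beta,\vep$, such that for $(\gm,R,\mu)\in\M$ and $n\ge n_0$ the
following holds with probability at least $1-n^{-2}$.
\begin{enumerate}
\item[(i)] For every $p\in[1/\de,\infty]$, every minimizer of $\J_{\mu_n,p}$
is a normal graph $\gm+v$ with
\[
\|v\|_{L^1}+\|v''\|_{L^2}^2\le C\de .
\]
\item[(ii)] For $p=1/\de$ the minimizer is unique, and
\[
\|v\|_{L^\infty}\le C\de,\qquad \|v'\|_{L^\infty}\le C\de^{3/4}.
\]
In particular its Hausdorff distance $d_H$ from $\Gm$ is at most $C\de$.
\end{enumerate}
\end{thm}

The functional does not involve $R$, and its weights do not depend on $n$. For
$p=\infty$ it does not involve $\beta$ either. The last theorem shows that the
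rate in (ii) is optimal, and that it is lost without the curvature term.

\begin{thm}\label{sharp}
Let $\gm$ and $R>0$ satisfy \eqref{window}, $\reach\Gm>\tau$ and
$\rad\Gm>3\tau$, and let $A$ be sufficiently large.
\begin{enumerate}
\item[(i)] There is $c>0$ such that all estimators
$\hat\Gm_n=\hat\Gm_n(X_1,\dots,X_n)$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{(\tilde\gm,R,\mu)\in\M}
\mathbb P\big(d_H(\hat\Gm_n,\Gm_{\tilde\gm})\ge c\de_n\big)\ge\tfrac12 .
\]
\item[(ii)] There is $\mu$ with $(\gm,R,\mu)\in\M$ such that, for every
sequence $p_n\in[2,\infty]$, the following holds with probability tending to
one. Every closed Lipschitz curve $\vph$ which minimizes $F_{\mu_n,p_n}$ among
closed curves of length at most $L(\vph)$ satisfies
\[
d_H(\Gm_\vph,\Gm)\ge n^{-2/(3+2\beta)}/\log n .
\]
\end{enumerate}
\end{thm}

Part (ii) covers all length-penalized and length-constrained minimizers, even
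when the weight or the length is chosen from the data. For $\beta=0$, bending
therefore improves the exponent from at best $2/3$ to $4/5$.

Let us compare with earlier work. Tilli \cite{Til} used the area of tubes to
show that a $C^{1,1}$ plane curve minimizes the average distance to its own
tubular neighborhood, under a length constraint. Basok, Cherkashin and
Teplitskaya \cite{BCT} extended this to $\R^d$ and to the maximal distance.
Lemma \ref{margin} starts from their idea, and applies it at two radii to
obtain the whole interval \eqref{window}. That a fidelity term of degree one
can remove the bias of a penalty is known in convex regularization \cite{BO},
and the normalization in Problem \ref{pb} is analogous to the square-root
lasso \cite{BCW}.

In statistics, Genovese, Perone-Pacifico, Verdinelli and Wasserman
\cite{GPVW}, and Kim and Zhou \cite{KZ}, found the minimax rate for manifolds
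of positive reach under uniform normal noise of fixed size. For curves it is
$(\log n/n)^{2/3}$. Aizenbud and Sober \cite{AS} exploit higher smoothness for
the uniform measure on a tube, and obtain the exponent $4/9$ for $C^4$ curves.
The upper bounds of Aamari and Levrard \cite{AL} contain the noise amplitude,
so they do not tend to zero in our setting. The exponent $4/5$ already appears
in their lower bound, and is the one familiar from boundary estimation
\cite{KT}. Theorem \ref{sharp}(i) is an adaptation of these standard lower
bounds. To our knowledge, Theorems \ref{exact} and \ref{rate} are the first
results on recovery and uniqueness for the curvature-penalized problem at a
fixed noise level.

Our results have several limitations. The noise must fill a round tube, so
Gaussian noise is not covered. The curves are closed, because for arcs the
first variation of $K$ has endpoint terms that our argument cannot absorb. The
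number $\vep_0$ comes from compactness and is not explicit, and we do not
discuss how to compute the minimizer.

Section \ref{prel} collects facts on tubes and normal graphs. Theorems
\ref{exact} and \ref{rate} are proved in Section \ref{rec}, and Theorem
\ref{sharp} in Section \ref{opt}.

\section{Preliminaries}\label{prel}

We assume (H1) and (H2) from now on. The letters $c,C$ denote positive
constants depending only on $d,\tau,\la,A$. From Section \ref{sec rate} on
they may also depend on $\beta$ and $\vep$. By (H2), $R$ and $L$ lie between
two such constants. We write $\|\cdot\|_k$ for the norm of $L^k(\T)$, $|t-s|$
for the distance in $\T$, and $\alpha$ for the volume of the unit ball of
$\R^{d-1}$.

We use the following standard properties of reach \cite[Section 4]{Fed}. One
has $|\gm''|\le1/\tau$. The map $(s,y)\mapsto\gm(s)+y$, for $y\perp\gm'(s)$
and $|y|<\tau$, is a diffeomorphism onto the open $\tau$-neighborhood of
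$\Gm$, with Jacobian $1-\gm''(s)\cdot y$, and $d(\gm(s)+y,\Gm)=|y|$. Hence
\begin{equation}\label{vol}
|T_r|=\alpha r^{d-1}L\qquad(r<\tau).
\end{equation}
We write points of the tube as $x=\gm(s)+r\omega$, with $\omega$ a unit
normal. For $z\in\Gm$ one has $\omega\cdot(z-\gm(s))\le|z-\gm(s)|^2/(2\tau)$.
The projection onto $\Gm$ is $2$-Lipschitz on $T_{\tau/2}$, and projecting
short chords gives $|\gm(t)-\gm(s)|\ge c|t-s|$. These two facts imply
\begin{equation}\label{growth}
|x-\gm(t)|^2\ge r^2+c|t-s|^2\qquad(r\le\tau-1/A,\ t\in\T).
\end{equation}
Finally, a lower bound on the reach passes to Hausdorff limits, and a strict
lower bound survives $C^2$-small perturbations.

We also need two interpolation inequalities for $v\in H^2(\T;\R^d)$. For all
$h,\zeta>0$,
\begin{gather}
|v'(s)|\le\frac{|v(s)|+|v(s+h)|}{h}+\int_s^{s+h}|v''|,\label{taylor}\\
\|v\|_{C^1}^2\le\zeta\|v''\|_2^2+C_\zeta\|v\|_1^2 .\label{ehrling}
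\end{gather}
The first is Taylor's formula, and the second follows from the compactness of
the embedding $H^2\subset C^1$.

\begin{lem}\label{exist}
Problem \ref{pb} has a solution. If $p<\infty$ and $\vph$ is a solution with
$F:=F_{\mu,p}(\vph)>0$, then $\vph$ minimizes $F_{\mu,p}^p+pF^{p-1}P$ among
closed curves.
\end{lem}

\begin{proof}
A minimizing sequence stays in a bounded set, with $L$ and $K$ bounded.
Fenchel's theorem gives $LK\ge4\pi^2$, so the lengths are also bounded below.
Constant speed parameterizations therefore converge, along a subsequence,
weakly in $H^2$ and strongly in $C^1$ to an immersed curve. It is a minimizer,
since $K$ is lower semicontinuous and the other terms are continuous. The
second statement follows from the concavity inequality
$F_{\mu,p}(\psi)-F\le(F_{\mu,p}(\psi)^p-F^p)/(pF^{p-1})$.
\end{proof}

The next lemma is the Hotelling--Naiman inequality for closed curves. The
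proof is a discrete form of the upcrossing argument in \cite{JS}.

\begin{lem}\label{tube}
If $\vph$ is a closed rectifiable curve and $0<r<\rad\Gm_\vph$, then
$|N_r(\Gm_\vph)|\le\alpha r^{d-1}L(\vph)$.
\end{lem}

\begin{proof}
Let $r<r'<\rad\Gm_\vph$. Choose points $z_j$ in cyclic order along $\vph$, so
densely that the balls $B_j=B(z_j,r')$ cover $N_r(\Gm_\vph)$ and have no
common point. Every point of their union then lies in $B_{j+1}\setminus B_j$
for some $j$. By Fubini's theorem
$|B_{j+1}\setminus B_j|\le\alpha(r')^{d-1}|z_{j+1}-z_j|$. Sum over $j$ and let
$r'\downarrow r$.
\end{proof}

The next two lemmas hold for a sufficiently small constant
$\eta\in(0,1/(2A)]$, which is fixed from then on.

\begin{lem}\label{dist}
Let $\vph=\gm+v$ with $q:=\|v\|_{C^1}\le\eta$, where $v$ need not be normal.
Let $x=\gm(s)+r\omega$ with $r\le\tau-1/A$, and let $\vph(t)$ be a point of
$\Gm_\vph$ nearest to $x$. Then $|t-s|\le Cq$. If $r\ge R/2$, then also
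\[
d(x,\Gm_\vph)=r-\omega\cdot v(s)+O(q^2),\qquad
\frac{x-\vph(t)}{|x-\vph(t)|}=\omega+O(q).
\]
\end{lem}

\begin{proof}
The function $|x-\vph|^2-|x-\gm|^2=|v|^2-2(x-\gm)\cdot v$ is $Cq$-Lipschitz on
$\T$. By \eqref{growth},
\[
0\ge|x-\vph(t)|^2-|x-\vph(s)|^2\ge c|t-s|^2-Cq|t-s| .
\]
Hence $|t-s|\le Cq$ and $d(x,\Gm_\vph)^2=|r\omega-v(s)|^2+O(q^2)$. The
remaining statements follow.
\end{proof}

For $a\in\R^d\setminus\{0\}$ let $Q(a):=|a|^{-3}(I-a\otimes a/|a|^2)$. In any
regular parameterization, $K(\vph)=\int\vph''\cdot Q(\vph')\vph''$.

\begin{lem}\label{elastic}
Let $\vph=\gm+v$ be a normal graph with $\|v\|_{C^1}\le\eta$. Every $u\in H^2$
with $u\cdot\gm'=0$ satisfies
\begin{equation}\label{ellip}
u''\cdot Q(\vph')u''\ge\tfrac34|u''|^2-C(|u|^2+|u'|^2)\quad\text{a.e.}
\end{equation}
Moreover, for a constant $C_1$,
\begin{equation}\label{lowerP}
L(\vph)-L\ge-\frac{\|v\|_1}{\tau},\qquad
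K(\vph)-K(\gm)\ge\tfrac12\|v''\|_2^2-C_1\|v\|_1 .
\end{equation}
\end{lem}

\begin{proof}
Differentiating $u\cdot\gm'=0$ twice gives
$u''\cdot\gm'=-2u'\cdot\gm''-u\cdot\gm'''$. Since
$Q(\vph')=I-\gm'\otimes\gm'+O(\eta)$, this proves \eqref{ellip}. Next,
$L(\vph)\ge\int\gm'\cdot\vph'=L-\int\gm''\cdot v$. Finally,
\[
\vph''\cdot Q(\vph')\vph''-|\gm''|^2
=v''\cdot Q(\vph')v''+2\gm''\cdot v''-3|\gm''|^2\gm'\cdot v'
+O(|v'|^2+|v'||v''|).
\]
After integration by parts, the two linear terms contribute
$\int\big(2\gm''''+3(|\gm''|^2\gm')'\big)\cdot v\ge-C\|v\|_1$. We conclude by
\eqref{ellip}, Young's inequality, and the bounds
$\|v'\|_2^2\le\|v\|_2\|v''\|_2$ and $\|v\|_2^2\le\eta\|v\|_1$.
\end{proof}

\section{Recovery}\label{rec}

We first prove a stability estimate for the population problem, valid for all
closed curves. It reduces the empirical problem to normal graphs, for which we
then obtain sharp estimates.

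\subsection{Exact recovery}

For a closed curve $\vph$ define
\[
\varrho(\vph):=\max_{x\in T_R}d(x,\Gm_\vph)-R,\qquad
G(\vph):=\varrho(\vph)+\la(L(\vph)-L),
\]
\[
\X(\vph):=G(\vph)+\vep\big(K(\vph)-K(\gm)\big).
\]
Note that $\varrho>-R$, and that $\varrho$ may be negative. If $\supp\mu=T_R$,
then $\X(\vph)=\J_{\mu,\infty}(\vph)-\J_{\mu,\infty}(\gm)$.

\begin{lem}\label{margin}
Every closed rectifiable curve satisfies
$|\varrho(\vph)|+|L(\vph)-L|\le CG(\vph)$.
\end{lem}

\begin{proof}
Put $\varrho=\varrho(\vph)$ and $r_0=(d-1)\la L$. Suppose first that
$\varrho<\tau$, and let $R\le r<\tau$. From
$T_R\subset N_{R+\varrho}(\Gm_\vph)$ we get
$T_r\subset N_{r+\varrho}(\Gm_\vph)$ and
\begin{equation}\label{radius}
\rad\Gm_\vph\ge\rad\Gm-\varrho\ge3\tau-\varrho>r+\varrho .
\end{equation}
So \eqref{vol} and Lemma \ref{tube} give
$r^{d-1}L\le(r+\varrho)^{d-1}L(\vph)$. By convexity
$L(\vph)\ge L-(d-1)L\varrho/r$, that is,
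\[
G(\vph)\ge\varrho\,(1-r_0/r).
\]
If $\varrho<0$ take $r=R$. If $\varrho\ge0$ let $r\uparrow\tau$. In both cases
(H2) gives $G(\vph)\ge|\varrho|/(A\tau)$. The same bound holds if
$\varrho\ge\tau$, because then $G(\vph)\ge\varrho-r_0\ge\varrho(1-r_0/\tau)$.
Finally, $\la|L(\vph)-L|\le G(\vph)+|\varrho|$.
\end{proof}

\begin{lem}\label{stable}
There is $\vep_0>0$ such that, for $0<\vep\le\vep_0$, every closed immersed
$H^2$ curve with $\X(\vph)\le\vep$ is a normal graph $\gm+v$ with
$\|v\|_{C^1}\le\eta$, and
\begin{equation}\label{coercive}
\X(\vph)\ge c\|v\|_1+\frac\vep2\|v''\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $G\ge0$, the assumption gives $K(\vph)\le K(\gm)+1\le C$ and
$G(\vph)\le C\vep$. By Lemma \ref{margin},
\begin{equation}\label{small}
|\varrho(\vph)|+|L(\vph)-L|\le C\vep .
\end{equation}

\medskip
\noindent\emph{Claim 1. If $\vep_0$ is small, then $\vph$ is a normal graph
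with $\|v\|_{C^1}\le\eta$.}

Otherwise there are $\vep_k\to0$, pairs $(\gm_k,R_k)$ satisfying (H1) and
(H2), and curves $\vph_k$ for which the claim fails. Translate so that
$\gm_k(0)=0$, and parameterize all curves with constant speed on
$\R/\mathbb Z$. Along a subsequence, $R_k\to R$, $\gm_k\to\gm$ in $C^3$, and
$\vph_k\to\vph$ in $C^1$. The curve $\gm$ is simple, $\reach\Gm\ge\tau>R$ and
$\rad\Gm\ge3\tau$. By \eqref{small}, $L(\vph)=L(\gm)$ and
$T_R\subset N_R(\Gm_\vph)$.

By \eqref{vol}, \eqref{radius} and Lemma \ref{tube}, the set
$N_R(\Gm_\vph)\setminus T_R$ is null. For $z\in\Gm_\vph$, the open set
$B(z,R)\setminus T_R$ is therefore empty. Write $z=\gm(s)+r\omega$. If $r>0$,
this open set would contain $\gm(s)+r'\omega$ for $r'$ slightly larger than
$R$. Hence $\Gm_\vph\subset\Gm$.

Being immersed and of length $L(\gm)$, the curve $\vph$ runs exactly once
around $\Gm$. After a shift and possibly a reversal of the parameter,
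$\|\vph_k-\gm_k\|_{C^1}\to0$. The projections onto $\Gm_{\gm_k}$ are uniformly
bounded in $C^2$ near these curves. So for large $k$ the curve $\vph_k$ is a
normal graph over $\gm_k$, with $C^1$ norm tending to zero. This is a
contradiction.

\medskip
\noindent\emph{Claim 2. $\|v\|_1\le CG(\vph)$.}

By \eqref{small} we may assume $|\varrho|\le\eta$. Let
$E:=N_{R+\varrho}(\Gm_\vph)\setminus T_R$. Lemmas \ref{tube} and \ref{margin}
give
\[
|E|\le\alpha\big((R+\varrho)^{d-1}L(\vph)-R^{d-1}L\big)\le CG(\vph).
\]
In the normal space at $\gm(s)$, the set $E$ contains the disc with center
$v(s)$ and radius $R+\varrho$, minus the disc with center $0$ and radius $R$.
This difference has $(d-1)$-dimensional measure at least
$c|v(s)|-C|\varrho|$. It lies in $T_{\tau-1/A}$, where the Jacobian of the
normal coordinates is bounded below. Thus $|E|\ge c\|v\|_1-C|\varrho|$, and
the claim follows from Lemma \ref{margin}.

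\medskip
Claim 2 and \eqref{lowerP} give
$\X(\vph)\ge(c-C_1\vep)\|v\|_1+\frac\vep2\|v''\|_2^2$. Decreasing $\vep_0$
proves \eqref{coercive}.
\end{proof}

Set $\theta:=1/(6A\tau)$. By (H2), $\theta\le1/18$ and
$\la L/\tau\le1-6\theta$. We decrease $\vep_0$ once more, so that
\begin{equation}\label{theta}
\frac\la\tau+C_1\vep_0\le\frac{1-5\theta}{L}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
If $\X(\vph)\le0$, then $v=0$ by Lemma \ref{stable}. This proves (i).

For (ii), let $\vph_n$ be minimizers. Since $F_{\mu_n,p_n}(\gm)\le R$, we have
$F_{\mu_n,p_n}(\vph_n)+P(\vph_n)\le R+P(\gm)$. Almost surely, for every $h>0$
there is $c_h>0$ such that, for large $n$, $\mu_n(B(x,h))\ge c_h$ for all
$x\in T_R$. Then
\[
R+\varrho(\vph_n)\le c_h^{-1/p_n}F_{\mu_n,p_n}(\vph_n)+h .
\]
Hence $\limsup_n\X(\vph_n)\le0$, and Lemma \ref{stable} applies.
\end{proof}

\subsection{Rates of convergence and uniqueness}\label{sec rate}

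We now assume (H3) as well, and take $n$ large. Write
$X_i=\gm(s_i)+r_i\omega_i$. Divide $\T$ into $m$ intervals $I_j$ of equal
length
\[
b\in[C_0\de^{1/4},2C_0\de^{1/4}],
\]
where $C_0$ is a large constant. For a unit vector $e$ that is normal to $\gm$
at some point of $I_j$, let
\[
S_j(e):=\{i:\ s_i\in I_j,\ r_i\ge R-\de,\ |\omega_i-e|\le\theta\}.
\]
Randomness enters the proof only through the following lemma.

\begin{lem}\label{sample}
With probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(a)] $\#S_j(e)\ge c\,nb\de^{1+\beta}$ for all $j$ and $e$ as above;
\item[(b)] $\#\{i:s_i\in I_j,\ r_i\ge R-k\de\}\le Cnb(k\de)^{1+\beta}$ for all
$j$ and all integers $k\ge1$;
\item[(c)] every point of $T_R$ is within $1/\log n$ of a sample point.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a finite $\theta/4$-net of the unit sphere. Given $j$ and $e$, take a net
point $e'$ within $\theta/4$ of $e$. For each $s\in I_j$, the unit normals at
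$\gm(s)$ within $\theta/2$ of $e'$ make up a fraction at least $c$ of the
normal sphere. By (H3), the region
$\{s\in I_j,\ r\ge R-\de,\ |\omega-e'|\le\theta/2\}$ has mass at least
$cb\de^{1+\beta}$, and its sample points belong to $S_j(e)$. The region in (b)
has mass at most $Cb(k\de)^{1+\beta}$, and only $k\le R/\de+1$ matters.

There are at most $Cn$ regions in all, and $nb\de^{1+\beta}\ge C_0\log n$.
Chernoff's bounds give (a) and (b) if $C_0$ is large. For (c), a ball of small
radius $h$ centered in $T_R$ has mass at least $ch^{d+\beta}$. Take a union
bound over an $h$-net of $T_R$, with $h=1/(2\log n)$.
\end{proof}

Summing (b) over $k$ we obtain, for finite $p\ge1/\de$,
\begin{equation}\label{upper}
\frac1n\sum_{s_i\in I_j}\Big(\frac{r_i}R\Big)^p
\le Cb\sum_{k\ge1}e^{-(k-1)/R}(k\de)^{1+\beta}\le Cb\de^{1+\beta}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{rate}]
We work on the event of Lemma \ref{sample}. Let $p\in[1/\de,\infty]$, write
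$F=F_{\mu_n,p}$, and let $\vph$ be a minimizer. Put $d_i:=d(X_i,\Gm_\vph)$.
All terms $o(1)$ are uniform in $p$ and over $\M$.

The argument rests on one observation. Wherever $\vph$ departs from $\gm$, it
moves away from the sample points on the opposite side of the tube. It can
avoid this only by oscillating on the scale $b$, which the curvature term
prevents. We use this first on average (Claim 2) and then locally (Claim 3).

\medskip
\noindent\emph{Claim 1. $\vph=\gm+v$ is a normal graph, and
$\|v\|_{H^2}=o(1)$.}

We have $F(\vph)+P(\vph)\le R+P(\gm)\le C$. By (c),
\[
R+\varrho(\vph)\le\max_id_i+o(1)\le n^{1/p}F(\vph)+o(1)=F(\vph)+o(1).
\]
So $\X(\vph)\le o(1)$, and the claim follows from Lemma \ref{stable}.

\medskip
Set $q:=\|v\|_{C^1}$ and $\varkappa:=\de^{(1+\beta)/p}$. Note that
$1-\theta\le\varkappa\le1$.

\medskip
\noindent\emph{Claim 2.
$\|v\|_1+\|v''\|_2^2+q^2+|F(\vph)-\varkappa R|\le C\de$.}

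Let $a_j$ maximize $|v|$ on the closure of $I_j$. Take $e=-v(a_j)/|v(a_j)|$,
or any unit normal if $v(a_j)=0$. By Lemma \ref{dist}, every $i\in S_j(e)$
satisfies
\[
d_i\ge D_j:=R-\de+(1-\theta)|v(a_j)|-\int_{I_j}|v'|-Cq^2>0 .
\]
The average $\bar D$ of the numbers $D_j$ is at least
\[
R-\de+\frac{1-\theta}L\|v\|_1-\frac bL\|v'\|_1-Cq^2 .
\]
Integrating \eqref{taylor} with $h=2b/\theta$ gives
$b\|v'\|_1\le\theta\|v\|_1+Cb^2\|v''\|_2$. We bound the last product by
Young's inequality, recalling that $b^4\le C\de$. We bound $q^2$ by
\eqref{ehrling}, recalling that $\|v\|_1=o(1)$. The result is
\[
\bar D\ge R+\frac{1-3\theta}L\|v\|_1-\frac\vep4\|v''\|_2^2-C\de .
\]
For finite $p$, (a) and Jensen's inequality give
$F(\vph)^p\ge c\de^{1+\beta}\bar D^p$, and \eqref{upper} gives
$F(\gm)^p\le C\de^{1+\beta}R^p$. Since $c^{1/p}$ and $C^{1/p}$ are $1+O(\de)$,
\begin{equation}\label{twoF}
F(\vph)\ge\varkappa R+\frac{1-4\theta}L\|v\|_1-\frac\vep4\|v''\|_2^2-C\de,
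\qquad F(\gm)\le\varkappa R+C\de .
\end{equation}
These bounds also hold for $p=\infty$, where $F(\vph)\ge\bar D$ and
$F(\gm)\le R$. On the other hand, minimality, \eqref{lowerP} and
\eqref{theta} give
\begin{equation}\label{compare}
F(\vph)-F(\gm)\le P(\gm)-P(\vph)
\le\frac{1-5\theta}L\|v\|_1-\frac\vep2\|v''\|_2^2 .
\end{equation}
Therefore $\frac\theta L\|v\|_1+\frac\vep4\|v''\|_2^2\le C\de$. The other two
bounds follow from \eqref{ehrling}, \eqref{twoF} and \eqref{compare}. This
proves the claim, and with it part (i).

\medskip
From now on $p=1/\de$. We derive the Euler--Lagrange equation. Let
$\vph(t_i)$ be a point of $\Gm_\vph$ nearest to $X_i$, and write
$X_i-\vph(t_i)=d_ie_i$ with $|e_i|=1$. By Lemma \ref{dist} and Claim 2,
$|t_i-s_i|\le Cq\le Cb^2$. Define
\[
w_i:=\frac1n\Big(\frac{d_i}{F(\vph)}\Big)^{p-1}
=W\Big(\frac{d_i}R\Big)^{p-1},\qquad
W:=\frac1n\Big(\frac R{F(\vph)}\Big)^{p-1}.
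\]
H\"older's inequality gives $\sum w_i\le1$, and Claim 2 gives
\begin{equation}\label{W}
c\le n\de^{1+\beta}W\le C .
\end{equation}
For $\xi\in H^2(\T;\R^d)$, the quantity $F(\vph+h\xi)$ is at most
$\big(\frac1n\sum|X_i-\vph(t_i)-h\xi(t_i)|^p\big)^{1/p}$, with equality at
$h=0$. This upper bound plus $P(\vph+h\xi)$ is thus minimal at $h=0$.
Differentiating, we find
\begin{equation}\label{EL}
\int_\T\big(U\cdot\xi'+V\cdot\xi''+f\cdot\xi\big)
=\sum_iw_i\,e_i\cdot\xi(t_i).
\end{equation}
Here $f=-\la\gm''+\vep\big(2\gm''''+3(|\gm''|^2\gm')'\big)$ is the first
variation of $P$ at $\gm$. The functions $U$ and $V$ are the increments, from
$(\gm',\gm'')$ to $(\vph',\vph'')$, of the gradients in $a$ and in $z$ of
$\la|a|+\vep\,z\cdot Q(a)z$. Thus
\begin{equation}\label{UV}
|f|\le C,\qquad |U|\le C(|v'|+|v''|+|v''|^2),\qquad
V=2\vep Q(\vph')v''+O(|v'|).
\end{equation}

\medskip
\noindent\emph{Claim 3. $M:=\|v\|_\infty\le C\de$ and
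$\|v'\|_\infty\le C\de^{3/4}$.}

For $s_0\in\T$ and $b\le\ell\le1$, let $\chi$ be the periodization of
$1/\cosh((s-s_0)/\ell)$. Then $\int\chi=\pi\ell$, $|\chi'|\le\chi/\ell$ and
$|\chi''|\le\chi/\ell^2$. In particular $\chi$ changes by a bounded factor
over distances of order $b$. We take $\xi=\chi v$ in \eqref{EL}.

We first bound the left-hand side from below. Since $|\xi'|\le Cb\chi$, the
term $|v''|^2$ in $U$ contributes only $o(1)\chi|v''|^2$. By \eqref{ellip},
\eqref{UV} and Young's inequality, the left-hand side is at least
\[
\vep\int\chi|v''|^2
-C\int\chi\Big(|v|+\frac{|v'|^2}{\ell^2}+\frac{|v|^2}{\ell^4}\Big).
\]
Using $\int\chi|v'|^2=-\int\chi\,v\cdot v''+\frac12\int\chi''|v|^2$ and
Young's inequality again, we bound this from below by
\begin{equation}\label{left}
\frac\vep2\int\chi|v''|^2-C\ell\Big(M+\frac{M^2}{\ell^4}\Big).
\end{equation}

We turn to the right-hand side. If $r_i<R/2$, then $d_i\le2R/3$. By
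\eqref{W}, these indices contribute at most
$C\de^{-1-\beta}(2/3)^{p-1}\le\de\ell$ in total. If $r_i\ge R/2$, then Lemma
\ref{dist} and $q^2\le C\de$ give $e_i\cdot v(t_i)\le r_i+C\de-d_i$. Apply the
inequality $px^{p-1}(y-x)\le y^p-x^p$ with $x=d_i/R$ and $y=(r_i+C\de)/R$.
Since $y^p\le C(r_i/R)^p$, we get
\[
w_i\,e_i\cdot v(t_i)\le WR\de\big(C(r_i/R)^p-(d_i/R)^p\big).
\]
By \eqref{upper} and \eqref{W}, $W\sum_i\chi(t_i)(r_i/R)^p\le C\int\chi$.
Comparing with \eqref{left}, we obtain
\begin{equation}\label{local}
\int\chi|v''|^2+\de W\sum_{r_i\ge R/2}\chi(s_i)\Big(\frac{d_i}R\Big)^p
\le C\ell\Big(\de+M+\frac{M^2}{\ell^4}\Big).
\end{equation}

Let $N:=M/\de$, and suppose $N\ge1$. Choose $s_0$ with $v(s_0)=M\nu$ and
$|\nu|=1$, and let $I_j$ contain $s_0$. Take $\ell=bN^{1/4}$, which is $o(1)$.
The right-hand side of \eqref{local} is then at most $C\de bN^{5/4}$. Since
$\nu\cdot v'(s_0)=0$ and $\chi\ge c$ on $I_j$, we have on $I_j$
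\[
M-\nu\cdot v\le b^{3/2}\|v''\|_{L^2(I_j)}\le C\de N^{5/8}=CMN^{-3/8}.
\]
As $|v|\le M$, it follows that
$|v-M\nu|^2\le2M(M-\nu\cdot v)\le CM^2N^{-3/8}$ on $I_j$.

If $N$ exceeds a suitable constant, then $|v-M\nu|\le M/4$ on $I_j$. Lemma
\ref{dist} then gives, for $i\in S_j(-\nu)$,
\[
d_i\ge R-C\de+(\tfrac34-\theta)M\ge R+M/2 .
\]
Keep only these indices in \eqref{local}. By (a) and \eqref{W},
\[
\Big(1+\frac{N\de}{2R}\Big)^{1/\de}\le CN^{5/4}.
\]
The left-hand side is at least $(N/4R)^2$, by Bernoulli's inequality. Hence
$N\le C$.

Now use \eqref{local} with $\ell=b$ and arbitrary $s_0$. It gives
$\int_{s_0}^{s_0+b}|v''|^2\le C\de b$. By \eqref{taylor},
$|v'(s_0)|\le C(\de/b+b\de^{1/2})\le C\de^{3/4}$, and the claim is proved.

\medskip
\noindent\emph{Claim 4. $v\in C^2$ and $\|v''\|_\infty\le Cb$.}

By \eqref{EL}, $V''-U'+f$ is a measure of mass at most $1$. So $V'-U$ has
total variation at most $C$. Its integral is $-\int U$, which is bounded. It
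follows that $V$ is absolutely continuous, with $|V'|\le C(1+|v''|^2)$. By
Claim 2, on each $I_j$ the oscillation of $V$ is at most $Cb$, and the mean of
$|V|^2$ is at most $C\de/b$. Therefore $\|V\|_\infty\le Cb$.

Thus $Q(\vph')v''$ is continuous and $O(b)$. So is
$v''\cdot\gm'=-2v'\cdot\gm''-v\cdot\gm'''$. These two quantities determine
$v''$, because the kernel of $Q(\vph')$ is spanned by $\vph'=\gm'+o(1)$. The
claim follows.

\medskip
\noindent\emph{Claim 5. The minimizer is unique.}

Suppose that $\gm+v_0$ and $\gm+v_1$ are minimizers, with
$u:=v_1-v_0\not\equiv0$. We show that $F+P$ is strictly convex along
$\vph_\sigma:=\gm+v_0+\sigma u$, $\sigma\in[0,1]$, which is a contradiction.
The bounds of Claims 3 and 4 hold along this segment. We keep the notation
$d_i,t_i,e_i$ for $\vph_\sigma$, and denote derivatives in $\sigma$ by dots.

The function $H(t,\sigma):=|X_i-\vph_\sigma(t)|^2$ is $C^2$. For
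$|t-s_i|\le b$ it satisfies $H_{tt}\ge2(1-R/\tau)-o(1)\ge c$. By Lemma
\ref{dist} and the implicit function theorem, $t_i$ is unique and
$h_i:=d_i^2$ is $C^2$ in $\sigma$, with
\[
\dot h_i=-2d_i\,e_i\cdot u(t_i),\qquad
\ddot h_i=H_{\sigma\sigma}-H_{t\sigma}^2/H_{tt}\ge-C\|u\|_{C^1}^2 .
\]
Let $\mathrm E$ and $\Var$ denote mean and variance over the indices $i$, with
probability weights $d_i^p/(nF^p)$. Put $g_i:=-e_i\cdot u(t_i)/d_i$.
Differentiating $F=(\frac1n\sum h_i^{p/2})^{1/p}$ twice gives
\[
\frac{\ddot F}F=(p-1)\Var(g)-\mathrm E(g^2)+\frac12\mathrm E(\ddot h/h)
\ge(p-1)\Var(g)-C\|u\|_{C^1}^2 .
\]
Here indices with $d_i=0$ contribute nothing, and we used
$\mathrm E(1/h)\le F^{-2}\le C$, which follows from H\"older's inequality.

Along the segment, $|d_i-r_i|\le C\de$, and so $F\le\varkappa R+C\de$. By (a),
every set $S_j(e)$ therefore has weight at least $cb$. Let $a_j$ now maximize
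$|u|$ on the closure of $I_j$, and let $e$ be the direction of $u(a_j)$. On
$S_j(\mp e)$ we have $\pm g_i\ge|u(a_j)|/(2R)-Cb\|u\|_{C^1}$. Whatever the
value of $\mathrm E(g)$, the same lower bound holds for $|g_i-\mathrm E(g)|$
on one of these two sets. Summing over $j$,
\[
\Var(g)\ge c\|u\|_2^2-Cb^2\|u\|_{C^1}^2 .
\]
Moreover $\ddot P\ge\vep\|u''\|_2^2-C\|u\|_{C^1}^2$, by \eqref{ellip} and
Claim 4. Since $\Var(g)\ge0$ and $p\to\infty$, we may replace $p-1$ by any
fixed number $\Lambda$. For large $n$ this gives
\[
\ddot F+\ddot P\ge\vep\|u''\|_2^2+c\Lambda\|u\|_2^2-C\|u\|_{C^1}^2,
\]
with $c,C$ independent of $\Lambda$. By \eqref{ehrling}, the right-hand side
is positive if $\Lambda$ is large enough. This proves the claim and the
theorem.
\end{proof}

\subsection{Consequences of Theorem \ref{rate}}

The minimizer also recovers the parameterization of the data. When the noise
is normal to the curve, $s_i$ is exactly the unobserved parameter from which
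$X_i$ was generated.

\begin{cor}
On the event of Theorem \ref{rate}, the minimizer $\vph=\gm+v$ for $p=1/\de$
is a simple $C^2$ curve with $|\vph'|=1+O(\de)$. Each $X_i$ has a unique
nearest point $\vph(t_i)$ on it, and
\[
\max_i|t_i-s_i|\le C\de^{3/4},\qquad
|L(\vph)-L|+\big|\max_i d(X_i,\Gm_\vph)-R\big|\le C\de .
\]
\end{cor}

\begin{proof}
Small normal graphs are simple, and $|\vph'|^2=1-2\gm''\cdot v+|v'|^2$. The
rest follows from Lemma \ref{dist}, Lemma \ref{sample}(a), and the proofs of
Claims 3--5.
\end{proof}

\section{Sharpness}\label{opt}

In this section we prove Theorem \ref{sharp}. Constants may now depend on
$\gm$ and $R$, but not on $A$.

\subsection{The minimax lower bound}

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
Divide $\T$ into $m$ intervals $I_j$, with midpoints $a_j$ and equal length
$b\in[c_1\de^{1/4},2c_1\de^{1/4}]$, where $c_1$ is small. Let $\nu_j$ be a
unit normal at $\gm(a_j)$. Let $\psi:\R\to[0,1]$ be smooth and supported in
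$(-\frac14,\frac14)$, with $\psi(0)=1$. For $\iota\in\{0,1\}^m$ set
\[
\gm_\iota(s):=\gm(s)+b^4\sum_j\iota_j\,\psi\Big(\frac{s-a_j}b\Big)\nu_j,
\qquad d_\iota:=d(\cdot,\Gm_{\gm_\iota}).
\]
These curves are bounded in $C^4$ and tend to $\gm$ in $C^3$. After
reparameterization they satisfy (H1) and (H2), if $A$ and $n$ are large.

Let $\mu_0$ be the probability measure with density proportional to
$(R-d_0)^\beta$ on $T_R$, and let
\[
U_j:=\{\gm(s)+r\omega:\ s\in I_j,\ |r-R|\le2b^4\}.
\]
Define $\mu_\iota$ to agree with $\mu_0$ outside $\bigcup U_j$. On $U_j$, give
it the density $c_{j,\iota}(R-d_\iota)^\beta1_{\{d_\iota<R\}}$, with
$c_{j,\iota}$ chosen so that $\mu_\iota(U_j)=\mu_0(U_j)$. Since
$|d_\iota-d_0|\le b^4$, the numbers $c_{j,\iota}$ are bounded above and below,
and so is $(R-d_\iota)/(R-d_0)$ on $T_R\setminus\bigcup U_j$. Hence (H3) holds
for large $A$.

By Lemma \ref{dist}, the restriction of $\mu_\iota$ to $U_j$ depends only on
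$\iota_j$. The same lemma, applied to $\gm(a_j)+b^4\nu_j$, shows that changing
$\iota_j$ moves the curve by at least $b^4$ in Hausdorff distance.

The number $Y$ of sets $U_j$ containing no sample point has the same law for
all $\iota$. As $\mu_0(U_j)\le Cb^{5+4\beta}\le Cc_1^{5+4\beta}\log n/n$, we
have $\mathbb EY\to\infty$ if $c_1$ is small. The events that different $U_j$
are empty are negatively correlated, so $Y$ has variance at most $\mathbb EY$.
Thus $\mathbb P(Y\ge1)\to1$.

On the set of samples for which $U_j$ is the first empty set, the likelihood
is unchanged when $\iota_j$ is flipped. The estimate is at distance at least
$b^4/2$ from one of the two corresponding curves. Averaged over $\iota$, the
probability of an error at least $b^4/2$ is therefore at least
$\frac12\mathbb P(Y\ge1)$.
\end{proof}

\subsection{Fitting without the curvature term}

Fix a unit vector $e$, and let $\mu$ be the law of $\gm(S)+r\omega$, defined
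as follows. The parameter $S$ is uniform. Given $S$, the direction $\omega$
has density $1+\frac12\omega\cdot e$ with respect to the uniform law on the
normal sphere. The radius $r\in[0,R]$ is independent of both, with density
proportional to $r^{d-2}(R-r)^\beta$. Then (H3) holds for large $A$, and
$\mathbb E(\omega\cdot e)>0$.

The next lemma applies to any translation invariant penalty. It therefore also
shows that the exponent in Theorem \ref{rate}(ii) cannot be of smaller order
than $1/\de$.

\begin{lem}\label{bias}
There is $c_2>0$ with the following property. If $p=p_n\ge2$ and
$p^{1+\beta}=o(n)$, then with probability tending to one every curve $\vph$
that minimizes $F=F_{\mu_n,p}$ among its own translates satisfies
$d_H(\Gm_\vph,\Gm)\ge c_2/p$.
\end{lem}

\begin{proof}
Let $z=he/p$ with $0<h\le1$. For $x=\gm(s)+r\omega$, Taylor's formula gives
\[
d(x,\Gm+z)^p\le|r\omega-z|^p
\le r^p-h\,r^{p-1}\omega\cdot e+h^2(r+1/p)^{p-2}.
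\]
The random variables $r^p$, $r^{p-1}\omega\cdot e$ and $(r+1/p)^{p-2}$ have
means comparable to $R^pp^{-1-\beta}$, and second moments at most
$CR^{2p}p^{-1-\beta}$. By Chebyshev's inequality, with probability tending to
one their empirical means are within a factor $2$ of their means.

For a small fixed $h$ we then have $F(\gm+z)^p\le(1-c)F(\gm)^p$ and
$F(\gm)\ge c$. Hence $F(\gm+z)\le F(\gm)-2c_2/p$ for some $c_2>0$. Since $F$
is $1$-Lipschitz with respect to $d_H$,
\[
0\le F(\vph+z)-F(\vph)\le2d_H(\Gm_\vph,\Gm)-2c_2/p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
Let $\zeta:=n^{-2/(3+2\beta)}/\log n$, so that $\de=o(\zeta)$ and
$\zeta^{-1-\beta}=o(n)$. Those $n$ with $p_n\le c_2/\zeta$ are covered by
Lemma \ref{bias}. So let $p=p_n>c_2/\zeta$. We work on the event of Lemma
\ref{sample}, and suppose that $d_H(\Gm_\vph,\Gm)<\zeta$. We show that $\vph$
is nearly a polygon, with too few sides to approximate $\gm$.

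Let $d_i=d(X_i,\Gm_\vph)=|X_i-\vph(t_i)|$ and $D:=\max_id_i$. By (a),
$|D-R|\le2\zeta$. Call $i$ \emph{outer} if $d_i>D-C_2\zeta\log n$, and
\emph{inner} otherwise. We choose $C_2$ so large that
$(d_i/D)^{p-1}\le n^{-5}$ for inner $i$. By (b), the number $N$ of outer
indices satisfies
\begin{equation}\label{few}
1\le N\le Cn(\zeta\log n)^{1+\beta}.
\end{equation}

Let $\psi$ be the piecewise affine interpolation of $\vph$ at the outer
parameters $t_i$, and let $\Delta:=L(\vph)-L(\psi)\ge0$. For small $h>0$, the
curve $(1-h)\vph+h\psi$ is within $Ch$ of $\vph$ and has length at most
$L(\vph)-h\Delta$. It still passes through $\vph(t_i)$ for every outer $i$. At
each of these points attach a segment of length $h\Delta/(2n)$ pointing
towards $X_i$, traversed out and back.

The resulting closed curve is no longer than $\vph$. Outer distances have
decreased by at least $h\Delta/(2n)$, and inner distances have increased by at
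most $Ch$. If $p=\infty$, minimality forces $\Delta=0$. If $p<\infty$, letting
$h\to0$ gives
\[
\frac\Delta{2n}D^{p-1}\le C\sum_{i\text{ inner}}d_i^{p-1}\le Cn^{-4}D^{p-1}.
\]
In both cases $\Delta\le Cn^{-3}$. Each arc of $\vph$ between consecutive
outer parameters therefore lies within $C\sqrt\Delta\le\zeta$ of a line. Thus
$\Gm$ is covered by the $2\zeta$-neighborhoods of $N$ lines.

Choose $s_*$ with $\gm''(s_*)\ne0$, and a short fixed interval $I$ around it.
The vectors $\gm'(s_*)$ and $\gm''(s_*)$ are orthogonal. So for every line
there is a unit vector $\nu$, orthogonal to it, such that
$|\nu\cdot\gm'|\ge c$ on all of $I$ or $|\nu\cdot\gm''|\ge c$ on all of $I$.
In either case, the set of $s\in I$ for which $\gm(s)$ is within $2\zeta$ of
the line has measure at most $C\sqrt\zeta$. Hence $N\sqrt\zeta\ge c$. But
\eqref{few} gives $N\sqrt\zeta\le C(\log n)^{-1/2}$, a contradiction for large
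$n$.
\end{proof}

\end{document}
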